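\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\e}{\varepsilon}
\newcommand{\EthrU}{\underline{E}_{\mathrm{Thr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE A Short Proof of the Random Coding\\ Bound for Threshold Decoding}

\medskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
Let $N$ non-adaptive disjunctive group tests be used to decide whether at most $s$ of
$t$ elements are defective, where $s$ is fixed and defective sets of equal size are
equally likely. The threshold decision rule looks only at the number of positive
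responses. D'yachkov, Vorobyev, Polyanskii and Shchukin gave a random coding bound on
its error exponent. We derive this bound by dividing a binomial tail probability by a
product of binomial point probabilities. The resulting formula also shows that, for a
suitable threshold and $s \to \infty$, the bound is at least
$(c + o(1))\, s^{-2} \log_2 e$ with $c = \ln 2 - 3/8 = 0.318\ldots$,
in place of the original $c = 1/4$.
}
\end{center}

\section{Statement of Problem}

We keep the notation of~\cite{d16}. Throughout, $N \ge 2$ and $1 \le s < t$ are integers,
$[t] \eq \{1, \dots, t\}$, and $\eq$ marks a definition. A \textit{code} $X$ of length $N$
and size $t$ is a binary $(N \times t)$-matrix, whose columns $\x(1), \dots, \x(t)$ are its
\textit{codewords}. We write $|\x|$ for the \textit{weight} of a column $\x$, that is,
for its number of ones.

\subsection{Disjunctive Tests and Threshold Decoding}

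The rows of $X$ describe the tests: element $j$ takes part in test $i$ when $\x(j)$ has a
one in position $i$. A test is positive when some defective element takes part in it.
Thus a set $\S \subseteq [t]$ of defectives produces the \textit{response vector}
$$
\x(\S) \eq \bigvee_{j \in \S} \x(j),
$$
where $\bigvee$ is the coordinatewise disjunctive (Boolean) sum and the empty sum is zero.

\begin{definition}[\cite{d16}]
The \textit{threshold decision rule} with threshold $T$ accepts
$\{H_0 : |\S| \le s\}$ if $|\x(\S)| \le T$, and accepts $\{H_1 : |\S| \ge s+1\}$ otherwise.
\end{definition}

\subsection{Hypothesis Test}

The set $\S$ is random. Its size has an unknown distribution $\p = (p_0, \dots, p_t)$,
and all sets of a given size are equally likely. The quality of the rule is measured by
$$
\e_s(T, \p, X) \eq \max \bigl\{ \Pr\{\text{accept } H_1 \mid H_0\},\
\Pr\{\text{accept } H_0 \mid H_1\} \bigr\},
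$$
where a hypothesis of probability zero contributes zero.

\begin{definition}[\cite{d16}]
For $0 < \tau < 1$ and $R > 0$, the \textit{universal error probability} and the
\textit{error exponent} are
$$
\e_s^N(\tau, R) \eq \sup_{\p}\, \min_X\, \e_s(\lfloor \tau N \rfloor, \p, X),
\qquad
E_s(\tau, R) \eq \varlimsup_{N \to \infty} \frac{-\log_2 \e_s^N(\tau, R)}{N},
$$
where $X$ runs over the codes of length $N$ and size $t = \lfloor 2^{RN} \rfloor$.
\end{definition}

In~\cite{d16} the rate $R$ is assumed to exceed the rate of codes for which the rule never
errs. We allow every $R > 0$ by putting $-\log_2 0 \eq \infty$.

\section{Lower Bound on Error Exponent}

For $0 < a, b < 1$, denote the binary entropy and the Kullback--Leibler divergence by
\begin{align*}
h(a) &\eq -a \log_2 a - (1-a) \log_2 (1-a), \\
K(a, b) &\eq a \log_2 \frac{a}{b} + (1-a) \log_2 \frac{1-a}{1-b}.
\end{align*}
Let $k \ge 2$ be an integer and let $0 < Q < q < \min\{1, kQ\}$. The right-hand side of
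\begin{equation}\label{root}
q = Q\, \frac{1 - y^k}{1 - y} = Q\,(1 + y + \dots + y^{k-1})
\end{equation}
increases from $Q$ to $kQ$ on $0 < y < 1$, so there is exactly one root $y$ in this
interval. With this root, the function $\A$ of~\cite{d15} is
\begin{equation}\label{A}
\A(k, Q, q) \eq (1-q) \log_2 (1-q) + q \log_2 \frac{Q y^k}{1-y}
+ kQ \log_2 \frac{1-y}{y} + k h(Q).
\end{equation}

Given $s$ and $\tau$, call $Q \in (0,1)$ \textit{admissible} if
$1 - (1-\tau)^{1/(s+1)} < Q < 1 - (1-\tau)^{1/s}$ or, equivalently,
\begin{equation}\label{adm}
1 - (1-Q)^s < \tau < 1 - (1-Q)^{s+1}.
\end{equation}
In this case $Q < \tau < (s+1)Q$, so $\A(s+1, Q, \tau)$ is defined. Put also
$$
\A'(s, Q, \tau) \eq
\begin{cases}
\A(s, Q, \tau) & \text{if } \tau < sQ, \\
\infty & \text{if } \tau \ge sQ.
\end{cases}
$$

The following theorem, with $1/4$ in place of $\ln 2 - 3/8 = 0.318\ldots$, is due to
D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite[Theorem~3]{d16}.

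\begin{theorem}\label{main}
\textnormal{\textbf{1.}}
For all $s \ge 1$, $0 < \tau < 1$ and $R > 0$,
$$
E_s(\tau, R) \ge \underline{E}_s(\tau) \eq
\sup_{Q \textnormal{ admissible}} \min \bigl\{ \A'(s, Q, \tau),\ \A(s+1, Q, \tau) \bigr\}.
$$
\textnormal{\textbf{2.}}
As $s \to \infty$,
$$
\EthrU(s) \eq \sup_{0 < \tau < 1} \underline{E}_s(\tau)
\ge \Bigl( \ln 2 - \frac38 \Bigr) \frac{\log_2 e}{s^2}\, (1 + o(1)).
$$
\end{theorem}

\begin{remark}
We write suprema for the maxima of~\cite{d16} because the ranges are open.
In~\cite{d16} the boundary case $\tau = sQ$ belongs to the first line of the definition
of $\A'$. Giving it the value $\infty$ can only strengthen Statement~1. Statement~2 is
proved at a point with $\tau > sQ$, so it holds under either convention.
\end{remark}

The paper~\cite{d16} contains no proof; its authors give one in~\cite[Section~VI]{d17}.
They reduce the problem to sets of sizes $s$ and $s+1$ (Lemma~1 there) and average over
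constant-weight codes. Then they split each error probability according to the weight of
the response vector, find the exact exponent of each term (Lemma~2), and locate the
dominant term by a monotonicity analysis of $\A$ (Lemma~3). The exact exponent comes
from~\cite{d15}, where it is computed by the method of types and Lagrange multipliers.
The constant $1/4$ is obtained by balancing the two errors in a regime with
$s^2 Q \to \infty$.

We retain the reduction and the ensemble, and replace the rest by one observation:
$y$ can be read as the probability of a zero in a matrix with independent entries.
Conditioning this matrix on its column weights bounds a whole tail at once. No types are
counted, no extremal problem is solved, and no monotonicity of $\A$ is needed. Unlike
Lemma~2 of~\cite{d17}, our estimate is one-sided, which is all that the theorem requires.
For Statement~2 we take $\tau$ just above $sQ$, so that one of the two errors is
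impossible. This choice is suggested by the numerical optima in~\cite[Table~1]{d16},
which have $\tau \approx sQ$.

Conditioning independent variables on their sum is a classical device. It underlies the
Poisson approximation for balls and bins~\cite[Section~5.4]{mu05} and has been used in
group testing, for example in~\cite{cghl20}. The divergence $K(Q, 1-y)$ already occurs
in~\cite{d15}, in a bound on the rate of list-decoding codes.

\section{Proof of Theorem~\ref{main}}

We use two textbook facts about a binomial random variable $B$ with $N$ trials and success
probability $b$, where $0 < a, b < 1$ are fixed. The first is the Chernoff bound
(see~\cite[Theorem~1]{h63}):
\begin{equation}\label{chernoff}
\begin{aligned}
\Pr\{B \le aN\} &\le 2^{-N K(a,b)} \quad \text{if } a \le b, \\
\Pr\{B \ge aN\} &\le 2^{-N K(a,b)} \quad \text{if } a \ge b.
\end{aligned}
\end{equation}
The second follows from Stirling's formula in the form
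$\binom{N}{\lfloor aN \rfloor} = 2^{N h(a) + o(N)}$:
\begin{equation}\label{point}
\Pr\{B = \lfloor aN \rfloor\} = 2^{-N K(a,b) + o(N)}, \quad N \to \infty.
\end{equation}

\subsection{Weight of a Disjunctive Sum}

Let $W_k$ be the weight of the disjunctive sum of $k$ independent columns, each uniformly
distributed on the binary columns of length $N$ and weight $\lfloor QN \rfloor$.

\begin{lemma}\label{tail}
Fix $k \ge 2$ and $0 < Q < q < \min\{1, kQ\}$, and let $y$ be the root of~\eqref{root}. Then
\begin{equation}\label{AK}
\A(k, Q, q) = K(q, 1 - y^k) - k\, K(Q, 1 - y),
\end{equation}
and, as $N \to \infty$,
\begin{align}
\Pr\{W_k \le qN\} &\le 2^{-N \A(k,Q,q) + o(N)} \quad \text{if } q \le 1 - (1-Q)^k, \label{low} \\
\Pr\{W_k \ge qN\} &\le 2^{-N \A(k,Q,q) + o(N)} \quad \text{if } q \ge 1 - (1-Q)^k. \label{up}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{root} says that $q/(1-y^k) = Q/(1-y)$. Hence
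\begin{align*}
K(q, 1-y^k) &= q \log_2 \frac{Q}{1-y} + (1-q) \log_2 (1-q) - k(1-q) \log_2 y, \\
-k\, K(Q, 1-y) &= k h(Q) + kQ \log_2 (1-y) + k(1-Q) \log_2 y.
\end{align*}
These two lines add up to~\eqref{A}, which proves~\eqref{AK}.

Fill an $(N \times k)$-matrix with independent bits, each equal to $0$ with probability $y$.
The number $V$ of its nonzero rows is binomial with success probability $1 - y^k$.
Its column weights are independent and binomial with success probability $1 - y$.
Let $C$ be the event that all of them equal $\lfloor QN \rfloor$. The matrices in $C$ are
equally likely, so the distribution of $V$ given $C$ is that of $W_k$.

Suppose that $q \le 1 - (1-Q)^k$. The right-hand side of~\eqref{root} is increasing and takes
the value $1 - (1-Q)^k$ at the point $1 - Q$. Therefore $y \le 1 - Q$, and~\eqref{root} gives
$q \le 1 - y^k$. By~\eqref{chernoff} and~\eqref{point},
$$
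\Pr\{W_k \le qN\} = \Pr\{V \le qN \mid C\}
\le \frac{\Pr\{V \le qN\}}{\Pr\{C\}}
\le \frac{2^{-N K(q,\, 1-y^k)}}{2^{-N k K(Q,\, 1-y) + o(N)}}.
$$
In view of~\eqref{AK}, this is~\eqref{low}. If $q \ge 1 - (1-Q)^k$, then $y \ge 1 - Q$ and
$q \ge 1 - y^k$, and the same estimate for the event $\{V \ge qN\}$ gives~\eqref{up}.
\end{proof}

\subsection{Proof of Statement 1}

For a code $X$ of size $t > s$, let $a_k(X)$ be the fraction of $k$-subsets
$\S \subseteq [t]$ on which the rule accepts $H_1$, that is, $|\x(\S)| > \tau N$.
Add the elements of $[t]$ to the empty set in a uniformly random order. After $k$ steps the
set is a uniform $k$-subset, and the weight of its response vector never drops.
So $a_k(X)$ is nondecreasing in $k$. The two conditional error probabilities are averages of
$a_k(X)$ over $k \le s$ and of $1 - a_k(X)$ over $k \ge s+1$. Hence, for every $\p$,
$$
\e_s(\lfloor \tau N \rfloor, \p, X) \le a_s(X) + \bigl( 1 - a_{s+1}(X) \bigr).
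$$
Fix an admissible $Q$, and draw the codewords independently and uniformly among the columns
of weight $\lfloor QN \rfloor$. For some code the right-hand side is at most its expectation, so
\begin{equation}\label{two}
\e_s^N(\tau, R) \le \Pr\{W_s > \tau N\} + \Pr\{W_{s+1} \le \tau N\}.
\end{equation}
By~\eqref{adm} and~\eqref{low}, the second term is at most $2^{-N \A(s+1, Q, \tau) + o(N)}$.
If $\tau \ge sQ$, the first term is zero, since $W_s \le sQN$. If $\tau < sQ$, then $s \ge 2$,
and by~\eqref{adm} and~\eqref{up} the first term is at most $2^{-N \A(s, Q, \tau) + o(N)}$.
Thus
$$
E_s(\tau, R) \ge \min \bigl\{ \A'(s, Q, \tau),\ \A(s+1, Q, \tau) \bigr\}
$$
for every admissible $Q$. \qed

\subsection{Proof of Statement 2}

To avoid solving~\eqref{root}, we choose its root first. Fix $0 < \lambda < 1$, and for
$s \ge 2$ put
$$
k \eq s + 1, \qquad u \eq \binom{k}{2}^{-1}, \qquad v \eq 1 - (1-u)^k, \qquad
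Q \eq \lambda u, \qquad \tau \eq \lambda v.
$$
Then $y = 1 - u$ solves~\eqref{root} with $q = \tau$. Since $y < 1 - Q$, we get
$\tau < 1 - (1-Q)^k$. Next, $ku - \binom{k}{2} u^2 = su$, so Taylor's formula for
$1 - (1-u)^k$ gives, for some $0 < \theta < 1$,
\begin{equation}\label{v}
0 < v - su = \binom{k}{3} u^3 (1 - \theta u)^{k-3} = O(s^{-3}).
\end{equation}
In particular, $\tau > sQ \ge 1 - (1-Q)^s$. Thus $Q$ is admissible and
$\A'(s, Q, \tau) = \infty$. By~\eqref{AK},
$$
\EthrU(s) \ge \A(k, Q, \tau) = K(\lambda v, v) - k\, K(\lambda u, u).
$$
Both terms are covered by one expansion: as $z \to 0$,
\begin{align*}
K(\lambda z, z) \ln 2
&= \lambda z \ln \lambda + (1 - \lambda z) \ln \frac{1 - \lambda z}{1 - z} \\
&= (1 - \lambda + \lambda \ln \lambda)\, z + (1 - \lambda)^2\, \frac{z^2}{2} + O(z^3).
\end{align*}
From~\eqref{v} and $u = 2/(s(s+1))$ we have $v - ku = -u + O(s^{-3})$ and
$v^2/2 = u + O(s^{-3})$, while $k u^2$ and $v^3$ are $O(s^{-3})$. Consequently,
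\begin{align*}
\EthrU(s) \ln 2
&\ge \bigl[ (1 - \lambda)^2 - (1 - \lambda + \lambda \ln \lambda) \bigr]\, u + O(s^{-3}) \\
&= \frac{2 \lambda (\lambda - 1 - \ln \lambda)}{s^2} + O(s^{-3}).
\end{align*}
For $\lambda = 1/4$ the last numerator equals $\ln 2 - 3/8$. \qed

\begin{remark}
The value $\lambda = 1/4$ is chosen for convenience; $\lambda = 1/5$ gives the slightly
larger constant $0.3237\ldots$. As in~\cite{d17}, the code found in the proof of~\eqref{two}
serves all distributions $\p$ at once, and the estimate is the same for every size $t > s$.
\end{remark}

\end{document}
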